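# Adversarial Task Allocation to Within Half a Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender divides $m$ identical tasks among $n$ workers of different proficiencies. An attacker sees the division and disables one worker. Hajaj and Vorobeychik compute an optimal division in pseudo-polynomial time $O(n^2m)$. We determine how far this can be improved when $m$ and the proficiencies are written in binary.

We give a polynomial-time algorithm whose utility is within half a task of the optimum. Unless P = NP, no polynomial-time algorithm guarantees a smaller constant. For any fixed number $\tau$ of attacked workers, the threshold is exactly $\tau/2$. We also show that the linear dependence on $m$ is essentially optimal for exact algorithms. Under the Strong Exponential Time Hypothesis, for every $\varepsilon>0$ there is $\kappa>0$ for which time $m^{1-\varepsilon}2^{\kappa n}$, times a polynomial in the input length, does not suffice.

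## 1 Introduction

A requester who fears an attack on her workers cannot give all her tasks to the most reliable one. She has to spread them out, and she pays for this in quality. Hajaj and Vorobeychik [1] model the trade-off as a Stackelberg game. For homogeneous tasks they find an optimal *randomized* allocation, which is hidden from the attacker, in linear time. Their algorithm for an optimal *deterministic* allocation, which the attacker sees, takes time $O(n^2m)$. An instance consists of $n$ proficiencies and one integer $m$, so this bound is only pseudo-polynomial, as they point out.

One might expect the factor $m$ to be removable. The randomized problem is the linear relaxation of the deterministic one, and the experiments in [1] find the two values very close. Moreover, the deterministic problem has a greedy solution once a single number is known, namely the utility lost to the attack. We show that finding this number is hard, and we determine how hard. Throughout, $m$ and the proficiencies are given in binary, and $\tau$ workers are attacked. The model of [1] is the case $\tau=1$.

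We begin with approximation. We compute an allocation within $\tau/2$ of the optimum in $O(n^4\log n)$ arithmetic operations, independently of $m$ (Theorem 1). For every fixed $\tau$ and $\varepsilon>0$, achieving error $\tau/2-\varepsilon$ is NP-hard (Theorem 2). In fact, it is NP-hard to tell whether randomization gains the defender at most $\varepsilon$ or at least $\tau/2-\varepsilon$.

We then consider exact algorithms. For every fixed $\tau$, the Strong Exponential Time Hypothesis (SETH) rules out time $m^{1-\varepsilon}2^{o(n)}$ (Theorem 3). Under SETH, therefore, the exponent of $m$ in [1] is optimal, even for algorithms that are allowed subexponential time in the number of workers.

**Related Work.** The closest work is [1] and its sequel [2], which allows several attacked workers and adds capacities. Both prove NP-hardness for heterogeneous tasks only, by encoding bin packing in the task utilities. For homogeneous tasks, both give algorithms that are linear in $m$. Schwartz and Tokekar [3] study a related assignment problem with identical agents. We know of no earlier hardness result for homogeneous tasks.

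The difficulty in our problem comes from simultaneous Diophantine approximation, which Lagarias [4] proved NP-complete. Eisenbrand and Rothvoß [5] extended this to a directed version and to the mixing set problem, which is also tied to real-time scheduling [6]. We borrow two ideas from this line of work: shifting a fractional part by perturbing its frequency [5], and building periodic penalties from rounding functions [7]. Those results do not apply directly. In a mixing set, each variable has a freely chosen period, offset and cost. Here one proficiency fixes both the period and the cost, and there are no offsets.

Our lower bound for approximation uses Håstad's three-query test [8]. The test and its Fourier analysis are his. We include the analysis because we need soundness against arbitrary real-valued tables. Our SETH bound has the same form as that of Abboud, Bringmann, Hermelin and Shabtay [9] for Subset Sum; see [10] for recent bounds for bin packing and scheduling. Those reductions store a truth assignment in a choice among many distinct items. Our tasks are indistinguishable, and we store the assignment in the digits of one number.

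## 2 Model

There are $n$ workers with rational proficiencies $1\ge p_1\ge\dots\ge p_n\ge 1/2$, and $m$ tasks of unit utility. As in the treatment of homogeneous tasks in [1], each task goes to one worker. An *allocation* is thus a vector $s\in\mathbb Z_{\ge0}^n$ with $\sum_i s_i=m$. We call $p_is_i$ the *load* of worker $i$.

The attacker disables $\tau$ workers, where $1\le\tau<n$, and the defender obtains
$$u(s)=\sum_i p_is_i-(\text{sum of the $\tau$ largest loads}).$$
Let $D$ be the maximum of $u$ over allocations. Let $R$ be its maximum over real vectors $s\ge0$ with $\sum_i s_i=m$. Then $R$ is the value of an optimal randomized policy. Indeed, the utility against a fixed attack is linear in $s$, and each such vector is the mean of a random allocation. The value $R$ is computable by linear programming.

We write $\{y\}=y-\lfloor y\rfloor$ and $y^+=\max(y,0)$. For a *threshold* $\gamma\ge0$, put
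$$u(s,\gamma)=\sum_i\min(p_is_i,\gamma)-\tau\gamma .$$
The $\tau$ largest loads contribute at most $\tau\gamma$ to the sum. Hence $u(s,\gamma)\le u(s)$, with equality when $\gamma$ is the $\tau$-th largest load. This is the usual dual form of the attacker's problem, also used in [2].

Let $\Phi(\gamma)$ be the maximum of $u(s,\gamma)$ over allocations, so that $D=\max_\gamma\Phi(\gamma)$. For a fixed $\gamma$ the maximization is greedy. Worker $i$ offers $\lfloor\gamma/p_i\rfloor$ slots worth $p_i$ each, one slot worth $p_i\{\gamma/p_i\}$, and further slots worth nothing. We select the best $m$ slots by sorting these groups, in $O(n\log n)$ operations. Trying all $O(nm)$ possible loads as thresholds gives an exact algorithm with $O(n^2m\log n)$ operations.

Both our algorithm and our lower bounds rest on the following identity.

**Proposition 1.** Let $1\le k<n$ and $\lambda=p_{k+1}$. Define $S=\sum_{i\le k}(1-\lambda/p_i)$ and $L(\gamma)=\lambda m+(S-\tau)\gamma$. For every $\gamma\ge 0$ and every real $s\ge0$ with $\sum_i s_i=m$,
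$$
L(\gamma)-u(s,\gamma)=\sum_{i\le k}\Big[(p_i-\lambda)\big(\tfrac{\gamma}{p_i}-s_i\big)^++\lambda\big(s_i-\tfrac{\gamma}{p_i}\big)^+\Big]+\sum_{i>k}\big[\lambda s_i-\min(p_is_i,\gamma)\big]. \tag{1}
$$
Every bracket is nonnegative.

*Proof.* Write $u(s,\gamma)=\lambda m-\tau\gamma+\sum_i(\min(p_is_i,\gamma)-\lambda s_i)$. For $i\le k$, the $i$-th summand equals $\gamma(1-\lambda/p_i)$ minus the $i$-th bracket, both when $s_i\le\gamma/p_i$ and when $s_i>\gamma/p_i$. For $i>k$, it is minus the $i$-th bracket. Nonnegativity holds because $p_i\ge\lambda$ for $i\le k$ and $p_i\le\lambda$ for $i>k$. ∎

## 3 Approximate allocation

### 3.1 Upper bound

An error of half a task cannot be certified by comparison with $R$. For example, take $\tau=1$, $m=n+1$ and all $p_i=1$. Then $R-D=1-1/n$. We therefore compare with $D$ directly.

Let $F_k=\sum_{i\le k}1/p_i$ and $\gamma_k=m/F_k$. Thus $\gamma_k$ is the common load when the best $k$ workers share the tasks fractionally with equal loads. Algorithm 1 tries only thresholds near these values. If it misses the optimal threshold, there is a long interval of thresholds that are at least as good before rounding, and we can average the rounding loss over that interval.

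> **Algorithm 1** Near-optimal deterministic allocation
>
> **input:** proficiencies $p_1,\dots,p_n$ and integers $m,\tau$
>
> **return:** an allocation $s$
>
> 1. Let $\Gamma$ consist of all $\gamma\ge0$ that are an integer multiple of some $p_i$ and satisfy $|\gamma-\gamma_k|\le n+3$ for some $k$.
> 2. For each $\gamma\in\Gamma$, compute $\Phi(\gamma)$ greedily.
> 3. Return the greedy allocation for a $\gamma\in\Gamma$ with the largest $\Phi(\gamma)$.

**Theorem 1.** For every $1\le\tau<n$, Algorithm 1 returns an allocation with $u(s)\ge D-\tau/2$. It uses $O(n^4\log n)$ arithmetic operations, including floors, on numbers of polynomial length.

*Proof.* Since $p_i\ge1/2$, we have $|\Gamma|=O(n^3)$, which gives the running time.

Let $\gamma^*$ be the $\tau$-th largest load of an optimal allocation. Then $\Phi(\gamma^*)=D$, $\gamma^*\le\gamma_1$, and $\gamma^*$ is a multiple of some $p_i$. If $\gamma^*\in\Gamma$ we are done, so suppose that $|\gamma^*-\gamma_k|>n+3$ for all $k$.

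We cannot have $\gamma^*<\gamma_n$. Otherwise $\gamma=\gamma_n-1$ exceeds $\gamma^*$ and satisfies $\sum_i\lceil\gamma/p_i\rceil\le m-F_n+n\le m$. This would give $\Phi(\gamma)=(n-\tau)\gamma>(n-\tau)\gamma^*\ge D$. Hence, for some $k<n$,
$$\gamma_{k+1}+n+3<\gamma^*<\gamma_k-n-3 .$$
We apply Proposition 1 with this $k$. In particular, $L(\gamma^*)\ge D$.

Consider any $\gamma\in[\gamma_{k+1}+1,\gamma_k-1]$. We have
$$k\le F_k\le m-\gamma F_k\le\gamma/\lambda-F_{k+1}\le \gamma/\lambda-k .$$
So we may round each $\gamma/p_i$, for $i\le k$, in either direction, and the number of remaining tasks lies in $[0,\gamma/\lambda]$. Give these tasks to worker $k+1$. The second sum in (1) then vanishes. Rounding in the cheaper direction gives
$$\Phi(\gamma)\ge\Psi(\gamma):=L(\gamma)-\sum_{i\le k}\ell_i(\gamma),\qquad \ell_i(\gamma)=\min\big((p_i-\lambda)\{\gamma/p_i\},\ \lambda(1-\{\gamma/p_i\})\big).$$

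The function $\ell_i$ is nonnegative and has period $p_i\le 1$. On each period its graph is a triangle of height $\lambda(1-\lambda/p_i)$. Also $S\le n(1-\lambda)$, so $\lambda\le1-S/n$. The average of $\sum_i\ell_i$ over any interval of length $n$ is therefore at most
$$\Big(1+\frac1n\Big)\frac{\lambda S}{2}\le\Big(1+\frac1n\Big)\Big(1-\frac Sn\Big)\frac S2\le\frac{\max(S,1)}2 .$$
For $S\le1$, the last step uses that $S(1-S/n)$ is increasing on $[0,1]$.

If $S\le\tau$, let $I=[\gamma_{k+1}+2,\gamma_{k+1}+n+2]$. This interval lies to the left of $\gamma^*$ and $L$ is nonincreasing, so $L\ge D$ on $I$. The average of $\Psi$ over $I$ is at least $D-\tau/2$.

If $S>\tau$, let $I=[\gamma_k-n-2,\gamma_k-2]$. This interval lies to the right of $\gamma^*+1$, so $L\ge D+S-\tau$ on $I$. The average of $\Psi$ is at least $D+S/2-\tau\ge D-\tau/2$.

Finally, $\Psi$ is continuous, and it is convex between consecutive points of $\bigcup_i p_i\mathbb Z$. These points are at most $1$ apart. So one of them, within distance $1$ of $I$, has $\Psi\ge D-\tau/2$. That point belongs to both $\Gamma$ and $[\gamma_{k+1}+1,\gamma_k-1]$. ∎

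### 3.2 Lower bound

To show that averaging is the best one can do, we construct instances in which $L$ is constant. The defender's only concern is then to choose a threshold with small rounding losses.

A *phase system* consists of a positive integer $X$ and a list of $K$ pairs of rationals $(\alpha_j,c_j)$, called *phases*, with $|\alpha_j|\le1/K^2$. The next proposition turns each phase into a worker.

**Proposition 2.** Take a phase system with $K\ge100\tau$, and let $\eta=7\tau/K$. In polynomial time one can construct an instance with $n=K+1$, $m\le2K^3X$ and all proficiencies in $[1-3\tau/K,1]$, such that the following hold.

(a) For every integer $x\in[0,X]$,
$$\frac{R-D}{\tau}\le\frac1K\sum_j\{\alpha_jx+c_j\}+\eta .$$

(b) There are a real $x$ and reals $\delta_1,\dots,\delta_K\in[-\eta,\eta]$ with
$$\frac{R-D}{\tau}\ge\frac1K\sum_j\{x+\alpha_jx+c_j+\delta_j\}-\eta .$$

*Proof.* Define
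$$M=K^2X,\qquad b_j=\{c_j-\alpha_jM\},\qquad f_j=1+\alpha_j+b_j/M,\qquad F=\sum_jf_j .$$
For every real $x$,
$$f_j(M+x)\equiv x+\alpha_jx+c_j+b_jx/M\pmod 1. \tag{2}$$
Worker $j\le K$ has proficiency $1/f_j$, and worker $n$ has proficiency $\lambda=(K-\tau)/F$. There are $m=\lceil F(M+X)\rceil\le 2K^3X$ tasks. Some proficiencies may slightly exceed $1$. This does not affect (1), and we correct it at the end.

Since $|f_j-1|\le2/K^2$, both $1/f_j$ and $K/F$ are within $3/K^2$ of $1$. Thus the numbers $w_j=1/f_j-\lambda$ satisfy $|w_j-\tau/K|\le6/K^2$. It follows that
$$0.98\le\lambda<1,\qquad \frac{\tau}{2K}\le w_j\le\frac{2\tau}{K}\lambda\le\lambda .$$
Apply Proposition 1 with $k=K$. Here $S=K-\lambda F=\tau$, so
$$\lambda m-u(s,\gamma)=\sum_{j\le K}\big[w_j(f_j\gamma-s_j)^++\lambda(s_j-f_j\gamma)^+\big]+(\lambda s_n-\gamma)^+ . \tag{3}$$
The right side vanishes for $\gamma=M+X$ and the real vector with $s_j=f_j\gamma$, which has $0\le s_n<1$. Hence $R=\lambda m$, and $\Delta=R-D$ is the minimum of (3) over allocations and thresholds.

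For (a), take $\gamma=M+x$ and $s_j=\lfloor f_j\gamma\rfloor$. Then $0\le s_n\le FX+K+1\le M$, so the last term of (3) is zero. Since $x$ is an integer and $0\le b_jx/M\le1/K^2$, equation (2) gives
$$\Delta\le\sum_jw_j\{f_j\gamma\}\le\frac\tau K\sum_j\{\alpha_jx+c_j\}+\frac{\tau}{K^2}+\frac6K. \tag{4}$$
In particular, $\Delta\le2\tau$.

For (b), let $(s,\gamma)$ minimize (3), and put $x=\gamma-M$. We first bound $|x|$. From $\Delta\le2\tau$ we obtain
$$\sum_{j\le K}|s_j-f_j\gamma|\le4K,\qquad s_n\le2\gamma+4\tau .$$
The first inequality gives $F\gamma\le m+4K$, so $\gamma\le M+X+5$. Together they give $FM\le m\le F\gamma+4K+2\gamma+4\tau$, so
$$F(M-\gamma)\le 4K+4\tau+2(M+X+5)\le2.1M .$$
Consequently $|x|\le3M/K$.

Because $s_j$ is an integer, the $j$-th bracket of (3) is at least $\min\big(w_j\{f_j\gamma\},\lambda(1-\{f_j\gamma\})\big)$. If $1-\{f_j\gamma\}>2\tau/K$, this minimum is $w_j\{f_j\gamma\}$, and we set $\delta_j=b_jx/M$. Otherwise we set $\delta_j=b_jx/M+1-\{f_j\gamma\}$, which by (2) makes $x+\alpha_jx+c_j+\delta_j$ an integer. In both cases $|\delta_j|\le5\tau/K$, and the bracket is at least $w_j\{x+\alpha_jx+c_j+\delta_j\}$. Therefore
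$$\Delta\ge\frac\tau K\sum_j\{x+\alpha_jx+c_j+\delta_j\}-\frac6K. \tag{5}$$

Now multiply all proficiencies by $1-1/K$. This puts them in the stated range and multiplies $\Delta$ by $1-1/K$. The upper bound (4) remains valid, and the lower bound (5) loses at most $\tau/K$. Both errors are at most $\tau\eta$. ∎

Part (b) gives no control over $x$, so the defender need not use any intended encoding. We therefore need a hard problem whose negative instances are nearly uniformly distributed modulo $1$ under *every* real assignment. Håstad's test provides one.

We use the hardness of Label Cover [11, 12] in the following form. An instance is a bipartite multigraph with a map $\pi:\Lambda'\to\Lambda$ on each edge $(v,v')$. A labeling gives left vertices labels in $\Lambda$ and right vertices labels in $\Lambda'$. It satisfies the edge if $\pi$ maps the label of $v'$ to that of $v$. For every $\xi>0$ there are finite sets $\Lambda,\Lambda'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\xi$ fraction of the edges.

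**Proposition 3** (after Håstad [8])**.** Fix an integer $q\ge2$. Consider a list of $K$ expressions in $N$ variables, each of the form
$$\varphi_j(\theta)=\theta_{i_1}+\theta_{i_2}-\theta_{i_3}+c_j,\qquad c_j\in\tfrac1q\mathbb Z,$$
where the indices depend on $j$. It is NP-hard to distinguish the following cases.

- *Yes:* some $\theta\in\{0,\frac1q,\dots,\frac{q-1}q\}^N$ makes at least a $1-1/q$ fraction of the $\varphi_j(\theta)$ integers.
- *No:* for all $\theta\in\mathbb R^N$ and all integers $0<|\ell|<q$, we have $\big|\frac1K\sum_j e^{2\pi \mathrm i\ell\varphi_j(\theta)}\big|\le1/q$.

*Proof.* Start from Label Cover with $\xi=q^{-3}$. For a left vertex $v$, introduce a variable $\theta_{v,a}$ for each $a\in\mathbb Z_q^{\Lambda}$ whose first coordinate $a_1$ is zero. Define a table on all of $\mathbb Z_q^\Lambda$ by
$$T_v(a)=\theta_{v,\,a-a_1\mathbf 1}+a_1/q \pmod 1 .$$
Then $T_v(a+\mathbf 1)=T_v(a)+1/q$. Do the same for right vertices, using $\Lambda'$.

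Choose a uniform edge $(v,v')$, with map $\pi$, and uniform vectors $a\in\mathbb Z_q^\Lambda$ and $b\in\mathbb Z_q^{\Lambda'}$. Choose $\nu\in\mathbb Z_q^{\Lambda'}$ with independent coordinates, each set to zero with probability $1-1/q$ and drawn uniformly otherwise. Output
$$\varphi=T_v(a)+T_{v'}(b)-T_{v'}(a\circ\pi+b+\nu).$$
For each edge there are constantly many outcomes, with constant rational probabilities. The distribution is thus the uniform distribution on a list of polynomial length.

If a labeling $\sigma$ satisfies every edge, set $\theta_{v,a}=a_{\sigma(v)}/q$ at every vertex. Then $T_v(a)=a_{\sigma(v)}/q$ and $\varphi\equiv-\nu_{\sigma(v')}/q$. This gives the Yes case.

For the No case, fix $\theta$ and $\ell$. Let $A=e^{2\pi \mathrm i\ell T_v}$ and $B=e^{2\pi \mathrm i\ell T_{v'}}$, and expand them in the characters $a\mapsto\omega^{\chi\cdot a}$, where $\omega=e^{2\pi \mathrm i/q}$. Both functions have modulus one, so $\sum_\chi|\hat A(\chi)|^2=\sum_\beta|\hat B(\beta)|^2=1$. Since $B(b+\mathbf 1)=\omega^\ell B(b)$, a coefficient $\hat B(\beta)$ can be nonzero only if the coordinates of $\beta$ sum to $\ell$ modulo $q$. In particular $\hat B(0)=0$, and likewise $\hat A(0)=0$.

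Write $|\beta|$ for the size of the support of $\beta$, and let $(\pi_+\beta)_i=\sum_{i'\in\pi^{-1}(i)}\beta_{i'}$. Averaging over $a$, $b$ and $\nu$ gives
$$E:=\mathbb E\,e^{2\pi \mathrm i\ell\varphi}=\mathbb E_{(v,v')}\sum_{\beta\ne0}\hat A(\pi_+\beta)\,|\hat B(\beta)|^2(1-1/q)^{|\beta|}.$$
By Cauchy–Schwarz and the inequality $(1-1/q)^{2t}\le q/t$,
$$|E|^2\le q\;\mathbb E_{(v,v')}\sum_{\beta\neq0}\frac{|\hat A(\pi_+\beta)|^2|\hat B(\beta)|^2}{|\beta|}. \tag{6}$$

Let each vertex independently choose a character, with probability equal to the squared modulus of its coefficient, and then a uniform label from its support. Suppose that $v'$ chooses $\beta$ and $v$ chooses $\pi_+\beta$. The label of $v$ then has a preimage in the support of $\beta$, so the edge is satisfied with probability at least $1/|\beta|$. The expectation in (6) is therefore at most $q^{-3}$, and $|E|\le1/q$. ∎

We now write the variables $\theta_i$ into the digits of the threshold.

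**Theorem 2.** Fix $\tau\ge1$ and $0<\varepsilon<1/4$. With $m$ and the proficiencies in binary, it is NP-hard to distinguish instances with $R-D\le\varepsilon$ from instances with $R-D\ge\tau/2-\varepsilon$. This holds even if all proficiencies are at least $1-\varepsilon$. Consequently, unless P = NP, no polynomial-time algorithm always returns an allocation with $u(s)\ge D-\tau/2+\varepsilon$.

*Proof.* Let $\xi=\varepsilon/(7\tau)$. Let $\psi$ be the continuous function of period $1$ that interpolates linearly between the points
$$(0,0),\quad(\xi,0),\quad(1-2\xi,1-3\xi),\quad(1-\xi,0),\quad(1,0).$$
Then $\psi(y)\le\{y+\delta\}$ whenever $|\delta|\le\xi$, and $\int_0^1\psi\ge1/2-3\xi$. Choose a trigonometric polynomial $\sum_\ell a_\ell e^{2\pi \mathrm i\ell y}$ that is uniformly within $\xi$ of $\psi$. Choose $q$ larger than its degree and large enough that $1/q\le\xi$ and $\sum_\ell|a_\ell|/q\le\xi$. In the No case of Proposition 3, for every $\theta$ and every real $t$,
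$$\frac1K\sum_j\psi(t+\varphi_j(\theta))\ge\int_0^1\psi-3\xi\ge\frac12-6\xi. \tag{7}$$
The three losses of $\xi$ come from replacing $\psi$ by the polynomial, from its nonconstant terms, and from comparing $a_0$ with $\int_0^1\psi$.

Take an instance of Proposition 3. By repeating the list we may assume that $K\ge100\tau$ and $\eta=7\tau/K\le\xi$. Let $Q=qK^2$ and $X=Q^N$. To the expression $\varphi_j$ associate the phase
$$\big(\alpha_j,\ c_j+1/Q\big),\qquad\alpha_j=Q^{-i_1}+Q^{-i_2}-Q^{-i_3}.$$
We have $|\alpha_j|\le2/Q\le1/K^2$, and all numbers have polynomial length. Apply Proposition 2. The resulting proficiencies are at least $1-\eta\ge1-\varepsilon$.

In the Yes case, let $x=\sum_{i=1}^N\theta_iQ^i$. This is the integer with base-$Q$ digits $Q\theta_1,\dots,Q\theta_N$. So $x<X$ and $\{x/Q^i\}\in[\theta_i,\theta_i+1/Q]$. Whenever $\varphi_j(\theta)$ is an integer, it follows that $\{\alpha_jx+c_j+1/Q\}\le3/Q$. Part (a) gives
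$$R-D\le\tau(1/q+3/Q+\eta)\le3\tau\xi\le\varepsilon .$$

In the No case, take $x$ and the $\delta_j$ from part (b). Set $\theta_i=x/Q^i$ and $t=x+1/Q$. Then $x+\alpha_jx+c_j+1/Q=t+\varphi_j(\theta)$, and (7) gives
$$R-D\ge\tau(1/2-6\xi-\eta)\ge\tau/2-\varepsilon .$$

For the last claim, use this gap with $\varepsilon/3$ in place of $\varepsilon$. On a Yes instance, the supposed algorithm obtains at least $R-\tau/2+2\varepsilon/3$. On a No instance, no allocation obtains more than $R-\tau/2+\varepsilon/3$. Since $R$ is computable in polynomial time, this distinguishes the two cases. ∎

An allocation is a certificate of polynomial length. Deciding whether $D$ reaches a given value is therefore NP-complete, already for $\tau=1$.

## 4 Exact allocation

NP-hardness leaves room for an exact algorithm with running time such as $\sqrt m\cdot\mathrm{poly}(n)$. To exclude this we assume SETH [13]: for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.

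We also use the sparsification lemma [14]. For all $k$ and $\varepsilon>0$, a $k$-CNF formula on $N$ variables can be rewritten, in time $2^{\varepsilon N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\varepsilon N}$ $k$-CNF formulas on the same variables, each with $O_{k,\varepsilon}(N)$ clauses.

### 4.1 Encoding a formula

A tight reduction can spend only slightly more than one bit of the threshold on each variable, and only a constant number of workers on each clause. A worker sees the threshold through a single fractional part $\{\beta x\}$. Taking $\beta$ to be a sum of $k$ powers of two superimposes $k$ shifted copies of the binary expansion of $x$, and these copies ordinarily obscure one another. We reserve a sparse set of positions for zeros. The Chinese remainder theorem then lets us align each relevant bit with zeros in all the other copies.

Distances below are taken on the circle $\mathbb R/\mathbb Z$. A *test* is a pair $(\beta,A)$, where $\beta$ is rational and $A$ is a finite union of closed arcs with rational endpoints.

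**Proposition 4.** Fix integers $k,r\ge3$. There are constants $\mu,C>0$ with the following property. Given a $k$-CNF formula with $N$ variables and $H$ clauses, and an integer $h\ge1$, one can compute in time $\mathrm{poly}(N,H,h)$ an integer $X\le C\,2^{h+Nr/(r-2)}$ and at most $k^2H$ tests, each with $0<\beta\le k2^{-h}$, such that:

(a) If the formula is satisfiable, some integer $x\in[0,X]$ has $\beta x\in A$ modulo $1$ for every test.

(b) If some real $x$ has $\mathrm{dist}(\beta x,A)\le\mu$ for every test, the formula is satisfiable.

*Proof.* Let $\rho=2^{-r}$, and choose an integer $g$ with $\sigma:=2^{-g}\le\rho/(8k)$. Choose distinct primes $q_1,\dots,q_k>kgr$, let $P$ be their product, and set $\mu=\rho/(5(2^P+k))$.

Call an integer $z$ *blocked* if $r$ divides $z$, or if some $q_a$ divides one of $z,z+1,\dots,z+g-1$. Among any $rP$ consecutive integers, at most a $2/r$ fraction are blocked. Give the variables $v$ distinct positions $z(v)$, using the $N$ smallest unblocked integers greater than $h+P$. The largest position $Z$ is at most $h+P+rP+Nr/(r-2)$. Set $X=2^Z$.

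Write $\theta_z=x/2^z$ modulo $1$, and define
$$I_0=[0,\tfrac12-\rho],\qquad I_1=[\tfrac12,1-\rho].$$
These arcs are at distance $\rho$.

By repeating literals, assume that every clause has exactly $k$ of them. Consider a clause whose $a$-th literal concerns position $z_a$ and is satisfied by the value $t_a\in\{0,1\}$. Choose integers $0\le d_a<P$ with
$$d_a\equiv-z_a\pmod{q_a},\qquad d_a\equiv0\pmod{q_b}\quad(b\ne a).$$
For $a\ne b$, the integer $z_{ab}=z_a+d_a-d_b$ exceeds $h$ and is divisible by $q_a$. With $\beta=\sum_a2^{-(z_a+d_a)}$ we have, for each $b$,
$$2^{d_b}\beta x\equiv\theta_{z_b}+\sum_{a\ne b}\theta_{z_{ab}}\pmod1. \tag{8}$$
The clause contributes the *guard tests* $(2^{-z_{ab}},[0,\sigma])$ for $a\ne b$. It also contributes one test $(\beta,A)$, where
$$A=\{y:\ \mathrm{dist}(2^{d_b}y,I_{t_b})\le k\sigma\text{ for some }b\}.$$

For (a), take a satisfying assignment and let $x=\sum_{v\text{ true}}2^{z(v)-1}$. If some $q_a$ divides $z$, then positions $z-g+1,\dots,z$ are blocked, so $\theta_z\in[0,\sigma]$. Thus the guard tests hold.

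Next, suppose that $v$ has value $t$. Position $z(v)$ contributes $t/2$ to $\theta_{z(v)}$, and position $z(v)-j$ contributes at most $2^{-j-1}$. For some $1\le j\le r-1$ the latter position is blocked. Hence $\theta_{z(v)}\in I_t$. Applying (8) to a true literal of each clause shows that $\beta x\in A$.

For (b), make $v$ true exactly when $\mathrm{dist}(\theta_{z(v)},I_1)<\rho/2$. Each clause has an index $b$ with $\mathrm{dist}(2^{d_b}\beta x,I_{t_b})\le k\sigma+2^P\mu$. By (8) and the guard tests,
$$\mathrm{dist}(\theta_{z_b},I_{t_b})\le k\sigma+2^P\mu+k(\sigma+\mu)\le\rho/4+\rho/5<\rho/2 .$$
Since $I_0$ and $I_1$ are at distance $\rho$, the variable at position $z_b$ has received the value $t_b$. The clause is satisfied. ∎

### 4.2 Lower bound

It remains to express tests by phases. Two opposite phases penalize an arc, and constant phases control the common shift $x$ that appears in Proposition 2(b).

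**Proposition 5.** Fix $\tau\ge1$ and $k,r\ge3$. A $k$-CNF formula with $N$ variables and $H\ge1$ clauses can be converted in polynomial time into an instance with
$$n=O(H),\qquad m=O\big(H^5\,2^{Nr/(r-2)}\big),$$
such that satisfiability can be decided in polynomial time from any estimate of $D$ with additive error at most $1/n$.

*Proof.* Take the tests of Proposition 4, with $h$ to be chosen below. Fix an integer $G\ge100$ with $5/G\le\mu$. For each test $(\beta,A)$ and each $a\in\{0,\frac1G,\dots,\frac{G-1}G\}$ such that the open arc $(a,a+5/G)$ misses $A$, create a *couple* of phases
$$(\beta,\,-a-5/G),\qquad(-\beta,\,a).$$
Let $B$ be the number of couples. Every guard test produces at least one, so $1\le B\le Gk^2H$. Add $4GB$ *anchor* phases $(0,0)$. The list now has length $K_0=(4G+2)B$.

Take $100\tau$ copies of this list. Then $K=100\tau K_0$ and $\eta=0.07/K_0\le1/(2G)$. The bound $K=O(H)$ does not depend on $h$, so we can choose $h$ with $2^h=O(H^2)$ and $k2^{-h}\le1/K^2$. Proposition 2 now gives an instance of the required size. Put $V=B(1-5/G)$.

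Suppose that the formula is satisfiable, and take $x$ from Proposition 4(a). For each couple, $y=\{\beta x-a\}$ lies outside $(0,5/G)$. The couple therefore contributes $\{y-5/G\}+\{-y\}=1-5/G$. Anchors contribute zero. Hence
$$(R-D)/\tau\le V/K_0+\eta. \tag{9}$$

Suppose that the formula is unsatisfiable, and take $x$ and the $\delta_j$ from Proposition 2(b). Let $t\in[-\eta,1-\eta)$ be congruent to $x$ modulo $1$. We claim that each copy of the list contributes at least $V+1-4\eta B$ to the sum in that proposition.

If $t>1/G$, every anchor contributes $t+\delta_j\ge1/(2G)$. The anchors alone then contribute at least $2B\ge V+1$.

If $t\le1/G$, a couple contributes
$$\{y-5/G+e\}+\{-y+e'\}, \tag{10}$$
where $y=\{\beta x-a\}$ and $e,e'$ are of the form $t+\delta_j$. Both $e$ and $e'$ are at least $-2\eta$ and have absolute value at most $3/(2G)$. The quantity (10) is nonnegative, and it is congruent modulo $1$ to $1-5/G+e+e'\in(0,1)$. So it is at least $1-5/G-4\eta$.

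By Proposition 4(b), some test has $\mathrm{dist}(\beta x,A)>5/G$. For this test choose the grid point $a$ with $y\in[2/G,3/G)$. The arc $(a,a+5/G)$ misses $A$, so the corresponding couple is in the list. Both of its arguments in (10) lie in $(-1,0)$, so it contributes $2-5/G+e+e'\ge 2-5/G-4\eta$. This proves the claim.

Since $4B\le K_0$, we obtain
$$(R-D)/\tau\ge (V+1)/K_0-2\eta. \tag{11}$$
The bounds on $R-D$ in (9) and (11) differ by $0.79\,\tau/K_0>2/n$. As $R$ is computable in polynomial time, an estimate of $D$ within $1/n$ separates the two cases. ∎

**Theorem 3.** Assume SETH, and fix $\tau\ge1$. For every $\varepsilon\in(0,1)$ there is $\kappa>0$ such that no algorithm computes $D$ in time $m^{1-\varepsilon}2^{\kappa n}$ times a polynomial in the binary input length. This remains true if additive error $1/n$ is allowed.

*Proof.* Suppose that, for some $\varepsilon$, such an algorithm exists for every $\kappa>0$. Choose $r\ge 3$ with $(1-\varepsilon)r/(r-2)\le1-\varepsilon/2$.

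Let $k\ge3$ be arbitrary. Sparsify a given $k$-CNF formula with parameter $\varepsilon/8$, and apply Proposition 5 to each resulting formula. Every instance has $n\le C'N$, for a constant $C'$ depending only on $k$, $\varepsilon$ and $\tau$. It also has $m^{1-\varepsilon}\le2^{(1-\varepsilon/2)N}\mathrm{poly}(N)$.

Using the algorithm with $\kappa=\varepsilon/(8C')$, we decide satisfiability in time
$$2^{\varepsilon N/8}\cdot2^{(1-\varepsilon/2)N}\cdot2^{\varepsilon N/8}\,\mathrm{poly}(N)=2^{(1-\varepsilon/4)N}\mathrm{poly}(N).$$
The exponent does not depend on $k$, which contradicts SETH. ∎

The same results determine the best exponent of the accuracy in an approximation scheme for the model of [1].

**Proposition 6.** Let $\tau=1$. For $\zeta\in(0,1)$, an allocation with $u(s)\ge(1-\zeta)D$ can be found in time $1/\zeta$ times a polynomial in the input length. Under SETH, $1/\zeta$ cannot be replaced by $(1/\zeta)^{1-\varepsilon}$ for any $\varepsilon>0$.

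*Proof.* If $m<3/\zeta$, use the exact algorithm of Section 2. Otherwise, splitting the tasks evenly between two workers shows that $D\ge\lfloor m/2\rfloor/2\ge m/6$. Algorithm 1 then loses at most $1/2\le\zeta D$.

For the lower bound, take $\zeta=1/(nm)$. Since $D\le m$, the additive error is at most $1/n$, and Theorem 3 applies. ∎

## 5 Discussion and Conclusions

With binary inputs, deterministic adversarial allocation is hard even for identical tasks and a single attack. A polynomial-time defender can come within half a task per attacked worker of the optimum, and for each fixed $\tau$ this constant is best possible unless P = NP. Under SETH, removing the remaining error takes time essentially linear in $m$, unless one pays exponentially in $n$. The lower bounds also apply to the model of [2], since its capacities can all be set to $m$.

Two restrictions should be kept in mind. First, if the tasks are listed one by one, the algorithm of [1] is polynomial in the length of that list, and our results do not contradict this. Second, our hard instances use very precise proficiencies, whose length grows with $\log m$. We do not know whether the problem remains NP-hard when each proficiency has only $O(\log n)$ bits.
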